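# On Learning Cyclic Additive Noise Models from Marginal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a feedback loop can be learned if no two of its variables are ever measured together. For a negative loop of $n$ monotone mechanisms with additive noise of known law, we prove that the $n$ one-dimensional marginals determine all mechanisms once the loop gain exceeds $\cos^n(\pi/n)$. This threshold is sharp, and it is zero for two variables. Under slope bounds, the mechanisms are Lipschitz functions of the marginals in Wasserstein distance, with a constant that does not depend on the noise. For two variables and independent log-concave noise, we also show that marginals less dispersed than the noise can be prescribed freely. For Gaussian noise, a simple algorithm attains the error $\sqrt{\log\log N/N}$ from unpaired samples of size $N$, which is minimax optimal even for paired samples. Without the feedback arrow, the error is at least of order $1/\sqrt{\log N}$.

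## 1 Introduction

Causal mechanisms are usually inferred from the way in which variables vary together. Sometimes this is never observed. An assay may destroy a cell after reporting one concentration, or two quantities may be recorded by agencies whose records cannot be linked. The data then consist of one histogram per variable.

Many such systems contain feedback. Mooij, Janzing, Heskes and Schölkopf [1] modeled their equilibria by *cyclic additive noise models*, and showed that for two variables with Gaussian noise the joint distribution generically identifies the causal graph. Their learning method, like related ones [2, 3], needs joint observations. They also report that its objective has spurious local minima.

Two approaches to unpaired data are relevant here. The first links the samples through an instrument or an experimental condition, as in recent work on linear effects [4]. The second, which is the closest to ours, is *uncoupled* or *unlinked regression* [5, 6, 7, 8]. It assumes an acyclic model $Y=f(X)+E$, with $f$ nondecreasing and the law of $E$ known, and recovers $f$ by deconvolution. This is very slow. For Gaussian noise, the minimax error is of order $\log\log N/\log N$ for bounded mechanisms [6], and $1/\sqrt{\log N}$ under a moment bound [9].

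As far as we know, the corresponding question for loops has not been studied. It looks harder, because each marginal now depends on several unknown functions through a fixed point equation. We show that negative feedback makes it much easier: the problem becomes well posed, and losing the pairing costs only a constant factor in the minimax risk. We also find the exact gain at which this effect sets in.

Several ideas come from elsewhere. Comparing two equilibria crosswise is the device behind the uniqueness theorems of Hohenberg and Kohn [10] and of Lasry and Lions [11]. The eigenvalue computation that produces $\cos(\pi/n)$ also underlies the secant criterion for stability of cyclic systems [12], whose threshold is the reciprocal of ours. Fitting one function per prescribed marginal is analogous to solving a Schrödinger system [13]. Estimating through a monotone operator instead of a nonconvex likelihood follows [14].

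## 2 Negative feedback loops

Consider an additive noise model whose graph is a directed cycle of length $n\ge2$, with continuous monotone mechanisms. By changing the signs of variables, we can make all mechanisms but the last nondecreasing. The loop is *negative* if the last one is then nonincreasing. We absorb its sign in the notation and write

$$X_{i+1}=f_i(X_i)+E_i\quad(i=1,\dots,n),\qquad X_{n+1}:=-X_1, \tag{1}$$

with every $f_i$ continuous and nondecreasing. A *positive* loop has $X_{n+1}:=X_1$ instead. Loops are negative until Section 5.

The noise law $Q$ has finite second moments. Unless stated otherwise, its components may be dependent and need not have densities. With $Sx=(x_2,\dots,x_n,-x_1)$ and $f(x)=(f_i(x_i))_i$, equation (1) reads $SX=f(X)+E$.

**Equilibria and loop gain**
For a fixed noise value $e$, substitution around the loop gives $x_1+K(x_1)=0$ with $K$ continuous and nondecreasing. So the equilibrium exists, is unique, and depends continuously on $e$.

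By *slopes* we mean difference quotients. If $f_i$ has slopes at least $m_i>0$, the *gain* of the loop is at least $\prod_i m_i$. Rescaling the variables makes all $m_i$ equal to their geometric mean. We therefore use a common lower bound $m$, and put

$$\kappa:=m-\cos(\pi/n).$$

Thus $\kappa>0$ means that $\prod_i m_i>\cos^n(\pi/n)$. For $n=2,3,4$ this threshold is $0$, $1/8$ and $1/4$.

The matrix $S$ is orthogonal and $S^n=-I$, so its eigenvalues have real part at most $\cos(\pi/n)$. Hence

$$z^TSz\le\cos(\pi/n)\,|z|^2\qquad(z\in\mathbb R^n). \tag{2}$$

If $\kappa>0$, the map $x\mapsto f(x)-Sx$ is therefore strongly monotone with constant $\kappa$. The equilibrium is then a $1/\kappa$-Lipschitz function of $e$, and

$$|x|\le|f(0)+e|/\kappa. \tag{3}$$

**The induced marginals**
Let $\mu_i$ be the law of $X_i$, let $\mu=(\mu_1,\dots,\mu_n)$, and let $W_2$ be the quadratic Wasserstein distance. We write

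$$W(\mu,\tilde\mu)^2=\sum_iW_2(\mu_i,\tilde\mu_i)^2,\qquad \|h\|_\mu^2=\sum_i\int h_i^2\,d\mu_i .$$

The bivariate case shows why the marginals are informative. Write it as

$$X=-b(Y)+E_X,\qquad Y=a(X)+E_Y, \tag{4}$$

with $a,b$ nondecreasing. Suppose that the noise variables are independent, with distribution functions $G_X,G_Y$. Since $x\mapsto x+b(a(x)+E_Y)$ is strictly increasing, $X\le x$ holds exactly when $E_X\le x+b(a(x)+E_Y)$. Arguing likewise for $Y$, we obtain

$$\begin{aligned}P(X\le x)&=A_b(x,a(x)),& A_b(x,c)&:=\mathbb E\,G_X\big(x+b(c+E_Y)\big),\\ P(Y\le y)&=B_a(y,b(y)),& B_a(y,c)&:=\mathbb E\,G_Y\big(y-a(E_X-c)\big).\end{aligned} \tag{5}$$

A mechanism is blurred by noise in the marginal of its effect. In the marginal of its own *cause*, however, it appears pointwise. This second appearance is lost when the loop is cut.

**What is assumed known**
As in uncoupled regression, we assume that the directions of monotonicity and the noise law are known. For independent noise, the latter can be learned from further histograms. Normalize $f_i(0)=0$ by moving constants into the noise. Then clamping $X_i$ at $0$ and measuring the next variable yields a sample of $E_i$.

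## 3 Identifiability

### 3.1 Loops of any length

We first compare two loops that are driven by the same noise value.

**Lemma 1** *Let $f,\tilde f$ have slopes at least $m\ge0$, and let $x,\tilde x$ be their equilibria for the same $e$. Put $h=f-\tilde f$ and $\Delta=\tilde x-x$. Then*

$$D:=\sum_i\int_{x_i}^{\tilde x_i}h_i(s)\,ds\ \ge\ \kappa|\Delta|^2. \tag{6}$$

*If all slopes are also at most $L$, then $\kappa|\Delta|\le|h(x)|\le(1+L)|\Delta|$.*

**Proof.** Subtracting the equilibrium equations gives $S\Delta=\tilde f(\tilde x)-f(x)$. Therefore

$$D=\sum_i\int_{x_i}^{\tilde x_i}\big[f_i(s)-f_i(x_i)\big]ds+\sum_i\int_{x_i}^{\tilde x_i}\big[\tilde f_i(\tilde x_i)-\tilde f_i(s)\big]ds-\Delta^TS\Delta. \tag{7}$$

Each integral is at least $m\Delta_i^2/2$, whatever the sign of $\Delta_i$. Now (2) gives (6).

Next, $h(x)=\tilde f(\tilde x)-\tilde f(x)-S\Delta$. The triangle inequality gives the upper bound on $|h(x)|$. Taking the inner product with $\Delta$ and using (2) gives the lower bound. $\square$

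Each summand of $D$ is a function of $\tilde x_i$ minus a function of $x_i$. So the expectation of $D$ depends on the two equilibria only through their marginals.

**Theorem 1** *Let two negative loops $f,\tilde f$ have the same noise law, marginals $\mu,\tilde\mu$, and slopes at least $m>\cos(\pi/n)$.*

*(a) If $\mu=\tilde\mu$, then $f_i=\tilde f_i$ on the support of $\mu_i$ for every $i$, and the joint distributions coincide.*

*(b) If all slopes are also at most $L$, then*

$$\kappa\,W(\mu,\tilde\mu)\ \le\ \|f-\tilde f\|_\mu\ \le\ \frac{2(1+L)^2}{\kappa}\,W(\mu,\tilde\mu).$$

**Proof.** Drive both loops by the same $E$. By (3), $X$ and $\tilde X$ are square integrable. Put $H_i(x)=\int_0^xh_i$, so that $D=\sum_i[H_i(\tilde X_i)-H_i(X_i)]$.

(a) Monotonicity gives $|\int_0^xf_i|\le|x|(|f_i(x)|+|f_i(0)|)$, and $f_i(X_i)=X_{i+1}-E_i$ is square integrable. So $\int_0^xf_i$ is $\mu_i$-integrable. The same holds for $\tilde f_i$, because $\tilde\mu_i=\mu_i$. Thus $H_i$ is $\mu_i$-integrable and $\mathbb ED=0$. By (6), $X=\tilde X$ almost surely, and then $f(X)=\tilde f(X)$ by (1). Continuity finishes the proof.

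(b) Each $h_i$ is $L$-Lipschitz. Apply Taylor's formula to $H_i$ under an optimal coupling of $\mu_i$ and $\tilde\mu_i$, chosen separately for each $i$. With $W=W(\mu,\tilde\mu)$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_i\int H_i\,d(\tilde\mu_i-\mu_i)\Big|\le\|h\|_\mu W+\tfrac L2W^2. \tag{8}$$

Let $\delta^2=\mathbb E|\tilde X-X|^2$. Lemma 1 gives $\kappa\delta\le\|h\|_\mu\le(1+L)\delta$. Since $W\le\delta$, the lower bound follows. By (6) and (8),

$$\kappa\delta^2\le(1+L)\delta W+\tfrac L2W^2 .$$

Hence $\delta\le\big((1+L)/\kappa+\sqrt{L/(2\kappa)}\big)W\le2(1+L)W/\kappa$, where we used $\kappa\le L$. This gives the upper bound. $\square$

Part (b) holds however large or smooth the noise is, in contrast with deconvolution.

### 3.2 The bivariate case

For two variables we can drop the slope bounds and allow constant mechanisms. We can also prescribe the marginals.

Call a distribution function $F$ *less dispersed than* $G$ if $F$ is continuous, takes values in $(0,1)$, and $G^{-1}(F(x))-x$ is nondecreasing and not constant. In other words, $F$ has full support and no atoms, and it is the image of $G$ under an increasing 1-Lipschitz map other than a translation.

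**Theorem 2** *Let $E_X,E_Y$ be independent, with positive log-concave densities. Consider all models (4) with continuous nondecreasing $a,b$ for which $X$ and $Y$ have finite variance.*

*(a) The two marginals determine $a$ and $b$. In particular, they determine which of the four possible causal graphs is the true one.*

*(b) If $F_X$ is less dispersed than $G_X$ and $F_Y$ is less dispersed than $G_Y$, then exactly one such model has the marginals $F_X,F_Y$. It is cyclic.*

Part (b) also shows that some knowledge of the noise is necessary. For example, standard normal marginals arise from a suitable loop for every pair of Gaussian noise variances larger than one.

### 3.3 Proof of Theorem 2

(a) We use the notation of (1), with $n=2$ and $m=0$. Take two models with the same marginals. As in Theorem 1(a), $\mathbb ED=0$. Since $D$ is nonnegative and continuous in $e$, it vanishes for every $e$.

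Now $\Delta^TS\Delta=0$, so all four integrals in (7) vanish. Hence $f_i$ and $\tilde f_i$ are constant between $x_i$ and $\tilde x_i$. It follows that $S\Delta=-h(x)$, and in particular $\Delta_2=-h_1(x_1)$. Moreover, every $x\in\mathbb R^2$ is the equilibrium of $f$ for some $e$.

Suppose that $h_1(x_1)\ne0$ for some $x_1$. Letting $x_2$ vary, we see that $f_2$ and $\tilde f_2$ are constant on every interval of length $|h_1(x_1)|$, and hence constant. The first marginals agree, so the two constants agree. Thus $X_1=\tilde X_1$, and this variable is independent of $E_1$.

The second marginals agree too, so $f_1(X_1)+E_1$ and $\tilde f_1(X_1)+E_1$ have the same law. A log-concave density has exponentially decaying tails, so its characteristic function is analytic and has isolated zeros. Therefore $f_1(X_1)$ and $\tilde f_1(X_1)$ have the same law. Comparing quantiles gives $f_1=\tilde f_1$, a contradiction. So $h_1=0$, and $h_2=0$ by symmetry.

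(b) The target laws are Lipschitz images of the noise, so they have finite variance, and uniqueness follows from (a). By (5), it remains to solve

$$A_b(x,a(x))=F_X(x),\qquad B_a(y,b(y))=F_Y(y). \tag{9}$$

We use three properties of $A_b$. They hold for every nondecreasing $b$, continuous or not, and likewise for $B_a$.

1. If $b_k\to b$ almost everywhere, $x_k\to x$ and $c_k\to c$, then $A_{b_k}(x_k,c_k)\to A_b(x,c)$. This follows by dominated convergence, as $c+E_Y$ is almost surely a continuity point of $b$.
2. $A_b$ is strictly increasing in $x$ and nondecreasing in $c$. It is strictly increasing in $c$ unless $b$ is constant, because $E_Y$ has a positive density.
3. The map $x\mapsto G_X^{-1}(A_b(x,c))$ is 1-Lipschitz. Indeed, $J=G_X'\circ G_X^{-1}$ is concave, since its derivative $(\log G_X')'\circ G_X^{-1}$ is nonincreasing. Jensen's inequality then gives $\partial_xA_b\le J(A_b)$.

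*Step 1: a truncated system.* Fix an integer $k\ge1$. Let $\mathcal K$ be the set of nondecreasing functions with values in $[-k,k]$. It is convex and, by Helly's theorem, compact in $L^1$ of the standard normal law. For $b\in\mathcal K$, the equation

$$A_b(x+c/k,\,c)=F_X(x)$$

has a unique solution $c=c(x)$. For $x'>x$ and $c=c(x)$, property 3 and the dispersion assumption give

$$G_X^{-1}\big(A_b(x'+c/k,c)\big)\le G_X^{-1}(F_X(x))+x'-x\le G_X^{-1}(F_X(x')).$$

Hence $c(x')\ge c(x)$. Clipping $c(\cdot)$ to $[-k,k]$ thus defines a map from $\mathcal K$ to $\mathcal K$. It is continuous, by property 1 and strict monotonicity of the equation in $c$.

Define a second map in the same way from $B_a$ and $F_Y$. Schauder's theorem gives a pair $(a_k,b_k)$ in which each function is the image of the other. By construction,

$$A_{b_k}\big(x+a_k(x)/k,\ a_k(x)\big)\ \begin{cases}\le F_X(x)&\text{if }a_k(x)>-k,\\ \ge F_X(x)&\text{if }a_k(x)<k,\end{cases} \tag{10}$$

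and similarly for $b_k$.

*Step 2: the solutions are pointwise bounded.* Suppose that $a_k(x_0)\to+\infty$ along a subsequence. For any $y$ and large $k$, (10) gives

$$F_X(x_0)\ge G_X\big(x_0+b_k(y)\big)\,P\big(E_Y\ge y-a_k(x_0)\big).$$

So $\limsup_k b_k(y)<M$ for a constant $M$ that does not depend on $y$. For large $k$, the analogue of (10) for $b_k$ now gives

$$F_Y(y)\le B_{a_k}(y+1,M)\le G_X(x_0+M)+G_Y\big(y+1-a_k(x_0)\big).$$

In the limit, $F_Y(y)\le G_X(x_0+M)<1$ for all $y$, which is impossible.

The substitution $(X,Y)\mapsto(Y,-X)$ preserves the hypotheses and the form of the truncated system. It replaces $(a,b)$ by $(b,-a(-\,\cdot))$. Applying it repeatedly excludes the other three ways of diverging.

*Step 3: the limit.* By Helly's theorem, a subsequence converges pointwise to finite nondecreasing functions $a,b$. At each point the clipping is eventually inactive, so property 1 yields (9). If $b$ were constant, $F_X$ would be a translate of $G_X$, which is excluded. So $A_b$ is continuous and strictly increasing in $c$. As $F_X$ is continuous, (9) shows that $a$ has no jumps. In the same way, $a$ is not constant and $b$ is continuous. $\square$

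## 4 Learning a loop from unpaired data

Fix $L>m>\cos(\pi/n)$. Let $\mathcal F$ be the class of loops with slopes in $[m,L]$ and $|f_i(0)|\le L$. For each $i$ we observe $N$ independent draws from $\mu_i$, with empirical law $\hat\mu_i$. The samples for different $i$ may come from different units, or from the same units in shuffled order. We can also sample from a law $\hat Q$, which is either $Q$ or an estimate of it.

The method simulates the current loop and steepens a mechanism where its simulated input is more spread out than the data. Put $r_s(x)=(x-s)_+$ for $s\ge0$ and $r_s(x)=(s-x)_+$ for $s<0$. Choose a number of rounds $T$, and let $\eta=T^{-1/2}$. In round $t=1,\dots,T$, define $f^t\in\mathcal F$ by

$$\begin{aligned}f_i^t(0)&=\operatorname{clip}_{[-L,L]}\Big(\eta\sum_{u<t}(x_i^u-z_i^u)\Big),\\ (f_i^t)'(s)&=\operatorname{clip}_{[m,L]}\Big(m+\eta(1+s^2)\sum_{u<t}\big[r_s(x_i^u)-r_s(z_i^u)\big]\Big).\end{aligned} \tag{11}$$

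Then draw $e^t\sim\hat Q$, compute the equilibrium $x^t$ of $f^t$ for this noise value, and draw $z_i^t\sim\hat\mu_i$ for each $i$. The output is $\hat f=T^{-1}\sum_tf^t$.

The derivatives in (11) are piecewise cubic with $O(t)$ pieces, and each equilibrium is the root of a monotone scalar equation. No likelihood is maximized, and no good initial guess is needed.

**Theorem 3** *Let $f\in\mathcal F$. Conditionally on the data,*

$$\mathbb E\|\hat f-f\|_\mu^2\le C\Big(W(\hat\mu,\mu)^2+W_2(\hat Q,Q)^2+M_5/\sqrt T\Big), \tag{12}$$

*where $M_5=1+\mathbb E|e^1|^5+\mathbb E|z^1|^5$ and $C$ depends only on $n,m,L$. With $T=N^2$, the unconditional risk satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_\mu^2=O\Big(\frac{\log\log N}{N}\Big)$$

*in each of the following cases:*

- *$Q$ is Gaussian and $\hat Q=Q$;*
- *the $E_i$ are independent, each is an unknown Lipschitz function of a normal variable, and $\hat Q$ is the product of the empirical laws of $N$ draws of each $E_i$.*

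**Proof.** Consider the linear functional

$$\ell_t(g):=\sum_i\int_{x_i^t}^{z_i^t}g_i=\sum_i\Big(g_i(0)(z_i^t-x_i^t)+\int g_i'(s)\big[r_s(z_i^t)-r_s(x_i^t)\big]ds\Big).$$

We bound $\sum_t\ell_t(f^t-f)$ from above and from below.

For the upper bound we use the standard regret inequality for lazy gradient descent [15]. If $\theta_t=\operatorname{clip}_\Theta(\theta_1-\rho\sum_{u<t}v_u)$ for a closed interval $\Theta$ containing $\theta_1$, then for all $\theta\in\Theta$,

$$\sum_tv_t(\theta_t-\theta)\le\frac{(\theta-\theta_1)^2}{2\rho}+\rho\sum_tv_t^2 .$$

Apply this to each intercept with $\rho=\eta$. Apply it also to each slope at $s$ with $\rho=\eta(1+s^2)$, and integrate over $s$. Since $\int(1+s^2)r_s(x)^2ds=|x|^3/3+|x|^5/30$, we obtain

$$\sum_t\ell_t(f^t-f)\le\frac{n(1+\pi)L^2}{2\eta}+C\eta\sum_t\big(1+|x^t|^5+|z^t|^5\big).$$

By (3), the expectation of the right-hand side is at most $CM_5\sqrt T$.

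For the lower bound, let $y^t$ be the equilibrium of the true loop $f$ for the noise value $e^t$, and let $\nu$ denote its marginals. Put $h=f^t-f$, $w=W(\nu,\hat\mu)$ and $\lambda=\kappa/(1+L)^2$. Split each integral in $\ell_t(h)$ at $y_i^t$, and condition on the earlier rounds. Lemma 1 bounds the part from $x^t$ to $y^t$. The estimate (8), applied to $\nu$ and $\hat\mu$, bounds the part from $y^t$ to $z^t$. Using $L\le1/\lambda$, we get

$$\mathbb E[\ell_t(h)\mid\text{earlier rounds}]\ge\lambda\|h\|_\nu^2-\|h\|_\nu w-\tfrac L2w^2\ge\tfrac\lambda2\|h\|_\nu^2-w^2/\lambda .$$

Averaging over $t$ and using convexity gives $\mathbb E\|\hat f-f\|_\nu^2\le C(w^2+M_5/\sqrt T)$. The equilibrium is $1/\kappa$-Lipschitz in the noise, so $W(\nu,\mu)\le W_2(\hat Q,Q)/\kappa$. Also $\|\hat f-f\|_\mu\le\|\hat f-f\|_\nu+LW(\nu,\mu)$. This proves (12).

In both listed cases, $X_i$ is a Lipschitz function of a standard normal vector, with a constant $\Lambda$ that is uniform over $\mathcal F$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [16] gives

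$$\Phi^{-1}\big(P(X_i\le x+\Lambda u)\big)\ge\Phi^{-1}\big(P(X_i\le x)\big)+u\qquad(u\ge0).$$

So $\mu_i$ is a $\Lambda$-Lipschitz image of $\mathcal N(0,1)$. The empirical law of $N$ standard normal draws has expected squared $W_2$-error $O(\log\log N/N)$ [17, Corollary 6.14]. This bound passes to Lipschitz images, hence to each $\hat\mu_i$ and, in the second case, to each factor of $\hat Q$. Finally, $\mathbb EM_5$ is bounded uniformly over $\mathcal F$ by (3). $\square$

The next result shows that pairing would not improve this rate. It also shows that the slope bounds alone do not explain it.

**Theorem 4** *Let $Q=\mathcal N(0,I)$. There is $c>0$ such that the following hold for large $N$.*

*(a) Every estimator based on $nN$ independent complete observations of $(X_1,\dots,X_n)$ has $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_\mu^2\ge c\log\log N/N$.*

*(b) Let $n=2$ and $f_2=0$, and let $f_1$ be restricted as in $\mathcal F$. Every estimator based on independent samples of size $N$ from $\mu_1$ and $\mu_2$ has worst-case risk at least $c/\log N$.*

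**Proof.** Let $\beta=(m+L)/2$, and let $\varepsilon>0$ be a small constant.

(a) By change of variables, as in [1], a smooth loop has the density

$$p_f(x)=(2\pi)^{-n/2}e^{-|Sx-f(x)|^2/2}\Big(1+\prod_if_i'(x_i)\Big).$$

Let $p$ be this density when $f_i(x)=\beta x$ for all $i$. Under $p$ we have $X_1\sim\mathcal N(0,\tau^2)$ for some $\tau>0$.

For $1\le j\le\tau^2\log N$, let $I_j=[\sqrt j,\sqrt{j+1}]$. This interval has length $w_j\asymp j^{-1/2}$ and probability $q_j\asymp j^{-1/2}e^{-j/(2\tau^2)}$, so $Nq_j\ge1$ for large $N$. The density of $X_1$ varies by a bounded factor on each $I_j$.

Fix a smooth nonzero $\psi$, supported in $(0,1)$, with $|\psi'|\le1$. Put

$$\psi_j(x)=\varepsilon_jw_j\,\psi\big((x-\sqrt j)/w_j\big),\qquad\varepsilon_j=\varepsilon/\sqrt{Nq_j}.$$

Adding any subset of the $\psi_j$ to $f_1$ gives a loop in $\mathcal F$. Switching on $\psi_j$ changes the density only where $x_1\in I_j$. There it multiplies $p$ by

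$$R=\exp\big(e_1\psi_j(x_1)-\psi_j(x_1)^2/2\big)\,\big(1+O(\varepsilon_j)\big),\qquad e_1=x_2-\beta x_1 .$$

Under $p$, given $X_1=x_1\in I_j$, the variable $e_1$ is Gaussian with mean $O(\sqrt j)$ and variance at most one. As $|\psi_j|\le\varepsilon_j/\sqrt j$, we get $\mathbb E_p[(R-1)^2\mid X_1]\le C\varepsilon_j^2$.

This has two consequences. Neighboring hypotheses have $\chi^2$-divergence at most $C\varepsilon_j^2q_j=C\varepsilon^2/N$. Also, under every hypothesis the density of $X_1$ is at least half of its density under $p$. The squared $L^2(p)$-norm of $\psi_j$ is of order $\varepsilon_j^2w_j^2q_j\asymp\varepsilon^2/(Nj)$. Assouad's lemma [18] therefore bounds the risk from below by a multiple of $\sum_j1/(Nj)\asymp\log\log N/N$.

(b) Now $X_1$ is standard normal, with density $\varphi$, and its sample carries no information. Let $\omega^2=(1+\beta^2)\log N$. Let $U$ be the increasing map that sends $\varphi$ to the density $\varphi(z)(1+\varepsilon\sin\omega z)$. We compare $f_1(x)=\beta x$ with $\tilde f_1=\beta U$.

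Put $u=\Phi(x)$ and $v=\Phi(U(x))$. Both $u/v$ and $(1-u)/(1-v)$ lie in $[1-\varepsilon,1+\varepsilon]$. The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$, so $\varphi(x)/\varphi(U(x))$ lies between these two ratios. Hence $U'=1+O(\varepsilon)$ uniformly and $U(0)=O(\varepsilon)$, so $\tilde f_1$ is admissible.

Testing against the 1-Lipschitz function $\sin(\omega z)/\omega$ gives $\mathbb E|U(X_1)-X_1|\ge\varepsilon/(4\omega)$. On the other hand, the likelihood ratio of the two laws of $X_2$ is

$$1+\varepsilon\,\mathbb E[\sin\omega X_1\mid\beta X_1+E_1=x_2].$$

The conditional law here is Gaussian with variance $1/(1+\beta^2)$. So the ratio differs from $1$ by at most $e^{-\omega^2/(2+2\beta^2)}=N^{-1/2}$, and the $\chi^2$-divergence is at most $1/N$. The two-point method [18] gives a risk of order at least $\omega^{-2}$. $\square$

## 5 Unidentifiable loops

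Finally, we show that identifiability can fail at any gain below the threshold of Theorem 1. For positive loops it can fail at any gain below one. The examples meet the standing assumptions of [1]: smooth mechanisms, independent noise with densities, and a contractive loop.

**Theorem 5** *Let $\Gamma$ be a nonempty open interval, contained in $(0,\cos^n(\pi/n))$ for negative loops, or in $(0,1)$ for positive loops. There are bounds $0<m_i<L_i$ with $\prod_im_i,\prod_iL_i\in\Gamma$, independent noise variables with smooth compactly supported densities, and two loops of the given sign such that:*

- *in both loops the $i$-th mechanism is smooth, with slopes in $[m_i,L_i]$;*
- *the marginals coincide, but the mechanisms differ on their supports.*

**Proof.** Write $X_{n+1}=\varsigma X_1$ with $\varsigma=\pm1$. We start from a linear loop in which certain equilibria share a coordinate in pairs. We then split these ties in two opposite ways.

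*The slopes.* Put $\alpha_1=0$ and $\alpha_2=\delta$. Continue in equal steps to $\alpha_{n+1}=\pi$ if $\varsigma=-1$, or to $\alpha_{n+1}=0$ if $\varsigma=1$. Let $\beta_i=\cos(\alpha_{i+1}-\alpha_i)$ and $\gamma=\prod_i\beta_i$. Let $\delta$ range over $(\pi/n,\pi/2)$ in the first case and over $(0,\pi/2)$ in the second. Then all $\beta_i$ lie in $(0,1)$, and $\gamma$ passes continuously from $\cos^n(\pi/n)$, respectively $1$, to $0$. Choose $\delta\in\pi\mathbb Q$ with $\gamma\in\Gamma$.

*The noise.* A *state* $k$ consists of $n$ bits and an angle $\theta$ in the finite subgroup of $\mathbb R/2\pi\mathbb Z$ generated by the $\alpha_i$. Its *$i$-partner* is obtained by flipping bit $i$ and replacing $\theta$ by $-\theta-2\alpha_i$.

For each $i$, assign a separate real parameter, called a *position*, to each pair of $i$-partners. Let $x_i^k$ be the position of the pair that contains $k$, and let $x_{n+1}^k=\varsigma x_1^k$. Draw independent uniform states $k_1,\dots,k_n$, and set

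$$E_i=x_{i+1}^{k_i}-\beta_ix_i^{k_i}.$$

Consider the linear loop $f_i(x)=\beta_ix$. If all $k_i$ equal $k$, its equilibrium is $x^k$. Call these outcomes *diagonal*. In general,

$$(\varsigma-\gamma)X_1=\varsigma x_1^{k_n}-\gamma x_1^{k_1}+\sum_{i=2}^n\beta_i\cdots\beta_n\big(x_i^{k_{i-1}}-x_i^{k_i}\big).$$

As a linear form in the positions, $X_1$ can equal some $x_1^k$ only if, for every $i$, the states $k_{i-1}$ and $k_i$ are equal or $i$-partners, where $k_0=k_n$. Going once around the loop, bit $i$ can then flip at most once, so it cannot flip at all. The outcome is therefore diagonal.

The same argument applies to every $X_i$. So we can fix generic, distinct positions such that no non-diagonal outcome has $X_i$ equal to any $x_i^k$.

*The two loops.* Choose a smooth compactly supported $h_i$ that equals $\sin(\alpha_{i+1}-\alpha_i)\cos(\theta+\alpha_i)$ near $x_i^k$ and vanishes near all non-diagonal values of $X_i$. This is consistent, because $\cos(\theta+\alpha_i)$ is the same for $i$-partners. Put

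$$f_i^\pm(x)=\beta_ix\pm\varepsilon h_i(x).$$

For small $\varepsilon$ the slopes are as required, and the equilibria are unique because the gain is below one.

The non-diagonal equilibria do not move. The diagonal equilibrium $x^k$ moves to $x^k\pm\varepsilon d^k$, where $d_i^k=\sin(\theta+\alpha_i)$. Indeed, the addition formula gives $d_{i+1}^k=\beta_id_i^k+h_i(x_i^k)$, and $d_{n+1}^k=\varsigma d_1^k$.

Two $i$-partners have the same $x_i^k$, opposite values of $d_i^k$, and equal probability. So the law of $X_i$ is the same under $f^+$ and $f^-$. Taking $\theta=0$ shows that $f_1^+\ne f_1^-$ on the support of $X_1$.

Lastly, add independent variables with smooth densities and sufficiently small supports to the $E_i$. Since each $h_i$ is constant near all the points involved, this adds the same independent random vector to the equilibria of both loops. The marginals remain equal. $\square$

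## 6 Discussion and Conclusion

We have shown that a negative feedback loop with additive noise can be recovered from one histogram per variable, provided that its gain exceeds $\cos^n(\pi/n)$. Under slope bounds the recovery is stable for every noise law with finite variance. For Gaussian noise it achieves the same minimax rate as learning from joint observations. In the bivariate case, removing the feedback arrow turns this nearly parametric rate into a logarithmic one.

The method needs monotone mechanisms of known direction, and a noise law that is known or measured separately. Our constants deteriorate as the gain approaches the threshold, and we have not evaluated the algorithm numerically.

The threshold is sharp when all independent noise laws are allowed, but the examples of Section 5 have multimodal noise. We have not determined the threshold for independent Gaussian noise when $n\ge3$. Other open problems are an existence theorem like Theorem 2(b) for longer loops, and the question of which low-dimensional marginals identify a graph with overlapping cycles.

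## References

[1] J. M. Mooij, D. Janzing, T. Heskes, and B. Schölkopf. On causal discovery with cyclic additive noise models. In *Advances in Neural Information Processing Systems 24*, pages 639–647, 2011.

[2] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *Proceedings of UAI*, 2008.

[3] J. M. Mooij and T. Heskes. Cyclic causal discovery from continuous equilibrium data. In *Proceedings of UAI*, 2013.

[4] F. Schur, N. Pfister, P. Ding, S. Mukherjee, and J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254, 2026.

[5] A. Carpentier and T. Schlüter. Learning relationships between data obtained independently. In *Proceedings of AISTATS*, 2016.

[6] P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8, 2019.

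[7] F. Balabdaoui, C. R. Doss, and C. Durot. Unlinked monotone regression. *Journal of Machine Learning Research*, 22, 2021.

[8] M. Slawski and B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528, 2022.

[9] C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

[10] P. Hohenberg and W. Kohn. Inhomogeneous electron gas. *Physical Review*, 136:B864–B871, 1964.

[11] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2:229–260, 2007.

[12] M. Arcak and E. D. Sontag. Diagonal stability of a class of cyclic systems and its connection with the secant criterion. *Automatica*, 42:1531–1537, 2006.

[13] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. arXiv:1811.05207, 2018.

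[14] A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. *Automation and Remote Control*, 80, 2019.

[15] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4:107–194, 2012.

[16] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[17] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261, 2019.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.
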